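# Sharp Gaussian Approximation for a Kurtosis Test of High-Dimensional Elliptical Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coordinates of an elliptical random vector share one kurtosis, so the range of the $p$ sample kurtoses can be used to test ellipticity. Wu, Yang, Deng and Guo (2026) approximated its null distribution by that of a Gaussian range. Their error is of order $n^{-1/6}$ up to logarithms, and it vanishes when $\log p=o(n^{1/14})$. Under the same assumptions we prove that the error is at most $C(\log^3p+\log^8n)/n$, so that $\log p=o(n^{1/3})$ suffices. Neither the power of $n$ nor the exponent $1/3$ can be improved. We also treat radial variables that do not concentrate and have only $q>8$ moments. For this class the sharp condition is $\log p=o(n^{(q-8)/(3q)})$, and our upper and lower error bounds match when $q<16$. A parametric bootstrap gives a valid test in both ranges. The covariance matrix may be singular throughout.

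## 1. Introduction

The elliptical family keeps the linear structure of the normal law while leaving its tails free. Its centered members with covariance matrix $\Sigma$ are the laws of
$$\xi\,\Sigma^{1/2}\mathbf u,$$
where the direction $\mathbf u$ is uniform on the unit sphere of $\mathbb R^p$, the radius $\xi\ge0$ is independent of $\mathbf u$, and $\mathbb E\xi^2=p$. Many procedures for dimension reduction and high-dimensional testing rest on this model, so one would like to check it. Given i.i.d. observations $X_1,\dots,X_n\in\mathbb R^p$ with law $P$, the problem is
$$H_0:\ P\text{ is elliptical}\qquad\text{versus}\qquad H_1:\ P\text{ is not elliptical}.$$

Several recent tests allow $p$ to grow. Tang and Li (2024) use kernel embeddings. Wang and Lopes (2026) compare two estimates of kurtosis when $p$ is proportional to $n$. Zhang and Feng (2026) examine the dependence between radius and direction, under regularity conditions on the shape matrix. The closest work to ours is Wu et al. (2026), who introduced the scaled range $T_n$ of the marginal sample kurtoses. Their main theorem assumes sixteen moments and a concentrated radius, and bounds the error of a Gaussian approximation to $T_n$ by a multiple of
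$$\Big\{\frac{\log^{11}(2pn)}{n}\Big\}^{1/6}+\Big\{\frac{\log^{7}(2pn)}{\sqrt n}\Big\}^{1/3}.\tag{1}$$

General central limit theorems give better bounds for the linear part of $T_n$. Write $L=\log(pn)$. Chernozhukov et al. (2026a) obtained sharp rates over rectangles for arbitrary covariance; see also Lopes and Masini (2026) and, under a correlation gap, Chernozhukov et al. (2026b). With sixteen moments, Theorem 2(i) of Chernozhukov et al. (2026a) gives the order $L^{13/4}n^{-1/4}$. For Gaussian data, the Stein kernel bound of Fang et al. (2023) gives the order $(L^{3/2}n^{-1/2}+L^4/n)\log n$. Koike (2024) proved an Edgeworth expansion with remainder of order $n^{-1}\log^3p\,\log n$, and the cancellation of odd terms for two-sided maxima is exploited in arXiv:2612.50355. Koike's theorem requires sub-exponential summands and a nonsingular covariance matrix. It does not cover $T_n$, which is a nonlinear function of fourth powers.

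This paper determines how large the dimension can be, for the same statistic and the same Gaussian target as in Wu et al. (2026). Under their assumptions we replace (1) by $(\log^3p+\log^8n)/n$. We show that the approximation fails for standard normal data when $\log^3p$ is a large multiple of $n$. We then remove the concentration of the radius and lower the moment order to any $q>8$. This admits multivariate $t$ laws with more than eight degrees of freedom, and the dimension condition is again sharp.

The main obstacle is that the largest fourth power in the sample has order $L^2$, even for normal data. A bound that pays for this envelope cannot reach the correct range. We show instead that the two coordinates which determine $T_n$ rarely contain a large entry.

Section 2 states the upper and lower bounds. Section 3 gives a bootstrap test, and Section 4 lists what remains open. The proofs occupy Appendices A–D.

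*Notations.* For $y\in\mathbb R^p$ let $\operatorname{rg}(y)=\max_jy_j-\min_jy_j$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|_{\max}$ is the largest absolute entry of an array. For a random variable, $\|Y\|_\nu=(\mathbb E|Y|^\nu)^{1/\nu}$. The correlation matrix of $\Sigma$ is $R=(r_{jk})$, and $R^{\odot k}$ is its $k$th Hadamard power. We write $G^\Theta$ for a $N_p(0,\Theta)$ vector. The positive constants $c,C$ may change between occurrences. Under the null hypothesis they depend only on the parameters $r_0,q,K$ below.

## 2. The test statistic and its Gaussian approximation

Let $\kappa_j=\mathbb EX_{1j}^4/(\mathbb EX_{1j}^2)^2$ and $\hat\mu_{k,j}=n^{-1}\sum_iX_{ij}^k$. The statistic of Wu et al. (2026) is
$$T_n=\sqrt n\max_{j<l}|\hat\kappa_j-\hat\kappa_l|,\qquad \hat\kappa_j=\hat\mu_{4,j}/\hat\mu_{2,j}^2,$$
with the convention $0/0=0$. Put $r_k=\mathbb E\xi^{2k}/\{p(p+2)\cdots(p+2k-2)\}$ for $k\ge1$. Under $H_0$ every $\kappa_j$ equals $3r_2$, and the scores $X_{1j}^4/\Sigma_{jj}^2-6r_2X_{1j}^2/\Sigma_{jj}$ have covariance matrix
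$$\tilde\Sigma^*=24r_4R^{\odot4}+72(r_4-2r_2r_3+r_2^3)R^{\odot2}+9(r_4-4r_2r_3+4r_2^3-r_2^2)\mathbf 1\mathbf 1^\top .\tag{2}$$
The quantity that Wu et al. bound by (1) is
$$\rho_{n,p}=\sup_{x\in\mathbb R}\big|\mathbb P(T_n>x)-\mathbb P\{\operatorname{rg}(G^{\tilde\Sigma^*})>x\}\big|.$$
Their assumptions are as follows.

- **(A.1)** $\operatorname{var}(\xi^2)/p$ has a finite limit.
- **(A.2)** The $\Sigma_{jj}$ are bounded away from zero and infinity, and $\max_{j\ne k}|r_{jk}|\le r_0<1$.
- **(A.3)** $\mathbb E(\xi^2-p)^4=o(p^3)$, and $\mathbb E\xi^{2k}=O(p^k)$ for $5\le k\le8$.

We use three weaker conditions, the last of which is optional.

- **(B.1)** $\Sigma_{jj}>0$ for all $j$, and $\max_{j\ne k}|r_{jk}|\le r_0<1$.
- **(B.2)** $\mathbb E(\xi/\sqrt p)^q\le K$ for some $q>8$.
- **(B.3)** $\operatorname{var}(\xi^2)\le Kp$.

Conditions (A.1)–(A.3) imply (B.1)–(B.3) with $q=16$.

**Theorem 2.1.** *Assume $H_0$, (B.1) and (B.2). There are constants $C$ and $p_0$, depending only on $r_0,q,K$, such that for all $n\ge2$ and $p\ge p_0$,*
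$$\rho_{n,p}\le C\bigg\{\frac{L^3}{n}+n\Big(\frac{L^3}{n}\Big)^{q/8}+1\{q=16\}\frac{L^4\log^4n}{n}\bigg\}.\tag{3}$$
*In particular, $\rho_{n,p}\to0$ as $n\to\infty$ if $\log p=o(n^{(q-8)/(3q)})$.*

When the radius concentrates, its tails no longer restrict the dimension.

**Corollary 2.1.** *Assume $H_0$ and (B.1)–(B.3) with $q=16$. For $n\ge2$ and $p\ge p_0$,*
$$\rho_{n,p}\le C\,\frac{\log^3p+\log^8n}{n}.\tag{4}$$
*Thus, under (A.1)–(A.3), $\rho_{n,p}\to0$ as $n,p\to\infty$ with $\log p=o(n^{1/3})$. If (B.1)–(B.3) hold with $q>16$, then $\rho_{n,p}\le CL^3/n$. The last case includes Gaussian data satisfying (B.1).*

The next theorem gives the corresponding lower bounds.

**Theorem 2.2.** *Let $\Sigma=I_p$, and let $n\to\infty$ with $\sqrt n\le p\le e^{\sqrt n}$.*

*(i) For each $q>8$ there are $c>0$ and radial laws satisfying (B.2) with $K=3$ such that, for large $n$,*
$$\rho_{n,p}\ge c\min\{1,\;n(L^3/n)^{q/8}\}.$$

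*(ii) For $p=\lceil\sqrt n\rceil$ there are radial laws satisfying (A.1)–(A.3) such that $\rho_{n,p}\ge c\,n^{-1}\log^6n$ for large $n$.*

*(iii) If $X_i\sim N_p(0,I_p)$ and $\log^3p\ge13n$, then $\rho_{n,p}\to1$.*

In this range of $p$, consider the supremum of $\rho_{n,p}$ over all laws satisfying (B.1) and (B.2), with $K\ge3$. It tends to zero if and only if $\log p=o(n^{(q-8)/(3q)})$. For $8<q<16$ its exact order is $\min\{1,n(L^3/n)^{q/8}\}$. Parts (ii) and (iii) show that the powers of $n$ and of $\log p$ in (4) are optimal.

**Remark.** We prove Theorem 2.1 conditionally on the radii and then average. The conditional argument has three ingredients.

First, (B.1) makes every $5\times5$ principal submatrix of $R^{\odot4}$ well conditioned, even when $R$ is singular. This controls four derivatives of the Gaussian probability of $\{\operatorname{rg}\le x\}$. We use the face decomposition of Fang et al. (2023), which builds on Nazarov (2003), and localize it to a thin layer as in Chernozhukov et al. (2026a,b).

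Second, integration by parts on the sphere shows that few coordinates lie near the maximum or the minimum. This lets us truncate the directions at a level $O(\sqrt{\log n})$, whatever $p$ is. Near-maximal coordinates of Gaussian vectors are studied in arXiv:2612.44832, and a related sign argument under a correlation gap appears in Chernozhukov et al. (2026b).

Third, we iterate a Stein identity along a Gaussian interpolation, in the spirit of Koike (2024). Since the range is an even function, the terms of order $n^{-1/2}$ vanish, as they do for classical two-sided statistics (Hall, 1992). This includes the term caused by the nonlinearity of $\hat\kappa_j$.

## 3. A bootstrap test and its validity

### 3.1. Parametric Gaussian bootstrap

The last term in (2) does not affect a range. The Gaussian target therefore depends only on $R$ and three scalars, which we estimate by
$$\hat r_{jk}=\frac{n^{-1}\sum_iX_{ij}X_{ik}}{(\hat\mu_{2,j}\hat\mu_{2,k})^{1/2}},\qquad \hat r_k=\operatorname*{med}_{1\le j\le p}\frac{\hat\mu_{2k,j}}{(2k-1)!!\,\hat\mu_{2,j}^k}\quad(k=2,3,4).$$
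With $\hat R=(\hat r_{jk})$, set
$$\hat\Theta=24\hat r_4\hat R^{\odot4}+72(\hat r_4-2\hat r_2\hat r_3+\hat r_2^3)_+\hat R^{\odot2}.$$
This matrix is positive semidefinite by the Schur product theorem. Let $\hat c_{1-\alpha}$ be the $(1-\alpha)$-quantile of $\operatorname{rg}(G^{\hat\Theta})$ given the data, which can be computed by simulation. The test rejects when $T_n>\hat c_{1-\alpha}$. Unlike the multiplier bootstrap of Wu et al. (2026), it does not need all $p$ empirical eighth moments to be accurate at once.

### 3.2. Validity of the bootstrap

**Theorem 3.1.** *Assume $H_0$, (B.1) and (B.2), and let $n,p\to\infty$. Suppose either that $\log p=o(n^{(q-8)/(3q)})$, or that $q\ge16$, (B.3) holds and $\log p=o(n^{1/3})$. Then*
$$\sup_x\big|\mathbb P\{\operatorname{rg}(G^{\hat\Theta})>x\mid X_1,\dots,X_n\}-\mathbb P\{\operatorname{rg}(G^{\tilde\Sigma^*})>x\}\big|
=O_{\mathbb P}\Big\{\Big(\sqrt{L/n}+n^{8/q-1}+p^{-1}\Big)\log p\Big\},\tag{5}$$
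*and $\mathbb P(T_n>\hat c_{1-\alpha})\to\alpha$ for every fixed $\alpha\in(0,1)$.*

### 3.3. Power analysis

**Proposition 3.1.** *Consider a sequence of laws with $0<\mathbb EX_{1j}^8\le B(\mathbb EX_{1j}^2)^4<\infty$ for all $j$ and a fixed $B$. If $\max_{j<l}|\kappa_j-\kappa_l|\gg\sqrt{\log p/n}$, then $\mathbb P(T_n>\hat c_{1-\alpha})\to1$.*

The corresponding signal condition in Wu et al. (2026) carries the extra factor $(\mathbb E\max_jX_{1j}^{16})^{1/4}$. For independent coordinates with Gaussian tails, that factor has order $\log^2p$.

## 4. Discussion

The Gaussian approximation of $T_n$ has error of order $1/n$, up to logarithms, once sixteen moments are bounded. In each of our lower bounds it breaks down because a single entry of the data matrix dominates one sample kurtosis.

Some gaps remain. We have not shown that the term $L^3/n$ in (3) is attained at every intermediate dimension, nor described the case in which $\log^3p/n$ tends to a small positive constant. For polynomial $p$, the bound (4) and Theorem 2.2(ii) differ by a factor $\log^2n$. The bootstrap bound (5) is only of first order, and it does not concern the multiplier bootstrap. We have not studied the finite-sample behavior of the new calibration.

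## Appendix A: Proof of Theorem 2.1

Rescaling the coordinates changes neither $T_n$ nor $\tilde\Sigma^*$, so we take $\Sigma=R$. Write $X_i=\xi_i\Sigma^{1/2}\mathbf u_i$ and put
$$s_i=\xi_i/\sqrt p,\qquad \omega_i=\sqrt p\,\mathbf u_i,\qquad a_j=\Sigma^{1/2}e_j,\qquad Z_{ij}=\langle a_j,\omega_i\rangle .$$
Then $X_{ij}=s_iZ_{ij}$. A moment of degree $2k$ of $(Z_{ij})_j$ equals the same moment of $N_p(0,R)$ multiplied by $p^k/\{p(p+2)\cdots(p+2k-2)\}\le1$. Hence
$$\mathbb EZ_{ij}^2=1,\qquad \mu:=\mathbb EZ_{ij}^4=\frac{3p}{p+2},\qquad \mathbb Ee^{Z_{ij}^2/4}\le\sqrt2 .\tag{6}$$

Let $m=(m_1,\dots,m_4)$ with $m_k=n^{-1}\sum_is_i^{2k}$, and put $\bar m=\mathbb Em$ and $\delta=\|m-\bar m\|_{\max}$. Note that $\bar m_1=1$ and $\mu\bar m_2=3r_2$. Define
$$\Theta(m)_{jk}=\frac{m_4}{m_1^4}\operatorname{cov}(Z_{1j}^4,Z_{1k}^4)-\frac{4\mu m_2m_3}{m_1^5}\operatorname{cov}(Z_{1j}^4,Z_{1k}^2)+\frac{4\mu^2m_2^3}{m_1^6}\operatorname{cov}(Z_{1j}^2,Z_{1k}^2).$$
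The matrix $\Theta(\bar m)$ is the expected conditional covariance of the scores given $s_1$. Their conditional means do not depend on $j$, so $\tilde\Sigma^*-\Theta(\bar m)$ is a multiple of $\mathbf 1\mathbf 1^\top$.

It suffices to consider thresholds $x>0$. Fix one, and put
$$H(y)=1\{\operatorname{rg}(y)\le x\},\qquad \Phi(\Theta)=\mathbb EH(G^\Theta).$$
We must compare $\mathbb P(T_n\le x)$ with $\Phi(\Theta(\bar m))$. No constant below depends on $x$.

### A.1. Three Gaussian lemmas

Let $\mathcal C$ be the convex set of positive semidefinite $p\times p$ matrices whose $5\times5$ principal submatrices have all eigenvalues in $[c_1,1/c_1]$.

**Lemma A.1.** *The constants $c_1>0$ and $p_0\ge5$ can be chosen so that the following holds for $p\ge p_0$. If $\delta\le1/2$, then every positive semidefinite $\Theta$ with $\|\Theta-\Theta(m)\|_{\max}\le c_1$ lies in $\mathcal C$. The same holds with $\bar m$ in place of $m$.*

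*Proof.* For a normal pair with correlation $r$, the three covariances in $\Theta(m)$ are $24r^4+72r^2$, $12r^2$ and $2r^2$. Therefore, entrywise,
$$\Theta(m)=\frac{24m_4}{m_1^4}R^{\odot4}+\frac{72}{m_1^4}\Big(m_4-\frac{2m_2m_3}{m_1}+\frac{m_2^3}{m_1^2}\Big)R^{\odot2}+O(p^{-1}).\tag{7}$$
Both coefficients are bounded. The first is at least $24$ by Jensen's inequality. The second is nonnegative, because the bracket is the average of $(s_i^4-m_2s_i^2/m_1)^2$. For $\bar m$, replace averages by expectations.

It remains to bound the submatrices of $R^{\odot4}$ from below. For $|S|=5$ and $j\in S$, consider the tensor
$$\tau_j=\bigotimes_{k\in S\setminus\{j\}}\frac{a_j-r_{jk}a_k}{1-r_{jk}^2}.$$
It has norm at most $(1-r_0^2)^{-2}$, and $\langle\tau_j,a_k^{\otimes4}\rangle=1\{j=k\}$ for $k\in S$. For $y$ supported on $S$, the Cauchy–Schwarz inequality gives
$$y^\top R^{\odot4}y=\Big|\sum_{k\in S}y_ka_k^{\otimes4}\Big|^2\ge(1-r_0^2)^4\max_jy_j^2\ge\tfrac15(1-r_0^2)^4|y|^2.\qquad\square$$

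In the next lemma, derivatives of $H$ are understood as distributions, and an expectation is the pairing with the relevant Gaussian density. For $\beta\in\{1,\dots,p\}^r$ we write $\partial_\beta=\partial_{\beta_1}\cdots\partial_{\beta_r}$.

**Lemma A.2.** *Let $\Theta\in\mathcal C$ be nonsingular and $G=G^\Theta$. Let $\mathcal Q_d$ be the set of polynomials $P$ of degree at most $d$ with $\mathbb EP(G)^2\le1$. For $1\le r\le4$, $d\in\{0,1\}$, $y\in\mathbb R^p$ and $u>0$,*
$$\sum_{\beta\in\{1,\dots,p\}^r}\sup_{P\in\mathcal Q_d}\big|\mathbb E[P(G)\,\partial_\beta H(y+\sqrt uG)]\big|\le CL^{(r+d)/2}u^{-r/2}\,\Pi,$$
*where $\Pi=\mathbb P\{x<\operatorname{rg}(y+\sqrt uG)\le x+C\sqrt{u/L}\}+e^{-L}$. In this lemma $L$ may be any number with $L\ge\log p$.*

*Proof.* By rescaling $x$ and $y$ we may take $u=1$. Let $I,J$ be disjoint nonempty index sets and $S=I\cup J$. The face indexed by $(I,J)$ consists of the points $z\in\mathbb R^p$ such that, for some $t$,
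$$z_i=t+x\ \ (i\in I),\qquad z_j=t\ \ (j\in J),\qquad t<z_l<t+x\ \ (l\notin S).$$
Let $\sigma_{IJ}$ be Lebesgue measure on this face in the coordinates $(t,z_{S^c})$. Integration in a single coordinate gives
$$\partial_lH=\sum_{j\ne l}\big(\sigma_{\{j\}\{l\}}-\sigma_{\{l\}\{j\}}\big),\qquad \partial_l\sigma_{IJ}=\sigma_{I,J\cup\{l\}}-\sigma_{I\cup\{l\},J}\quad(l\notin S).\tag{8}$$
Define
$$M(k,r,d)=\sum_{|I|+|J|=k}\ \sum_{\beta\in\{1,\dots,p\}^r}\sup_{P\in\mathcal Q_d}\big|\mathbb E[P(G)\,\partial_\beta\sigma_{IJ}(y+G)]\big|.$$
By (8), the sum in the lemma is at most $2M(2,r-1,d)$. It is thus enough to prove that, for each fixed $d\ge0$,
$$M(k,r,d)\le CL^{(k-1+r+d)/2}\,\Pi\qquad(k\ge2,\ r\ge0,\ k+r\le5).\tag{9}$$

*Reduction to $r=0$.* Let $r\ge1$ and $j=\beta_1$. If $j\notin S$, apply (8); each enlarged face arises at most five times. If $j\in S$, put $v=\Theta_{\cdot S}\Theta_{SS}^{-1}e_j$. Then $v_S=e_j$, $\|v\|_{\max}\le C$ and $v^\top\Theta^{-1}v\le C$. Write
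$$\partial_j=\partial_v-\sum_{l\notin S}v_l\partial_l,$$
and apply (8) to the sum. Gaussian integration by parts removes $\partial_v$ and replaces $P(G)$ by $P(G)\,v^\top\Theta^{-1}G-\partial_vP(G)$. The Hermite expansion of $P$ shows that this polynomial lies in $C\mathcal Q_{d+1}$. Hence
$$M(k,r,d)\le C\{M(k+1,r-1,d)+M(k,r-1,d+1)\},$$
and (9) follows by induction from the case $r=0$.

*The case $r=0$.* Write $G=\Theta^{1/2}g$ with $g$ standard normal. Let $\mathcal K=\{g:\operatorname{rg}(y+\Theta^{1/2}g)\le x\}$, and let $\mathcal K_{IJ}$ be its face indexed by $(I,J)$. Choose a spanning tree of the complete bipartite graph on $I$ and $J$. To each of its $k-1$ edges $e=(i,j)$ attach the outer normal $\nu_e=\Theta^{1/2}(e_i-e_j)$. Since $k\le5$, the Gram matrix of these normals has its eigenvalues in $[c,C]$.

Decompose $g=g_0+g_\perp$, with $g_0$ in the span of the normals. Then $\mathcal K_{IJ}=b+B$, where $b$ is a point of that span and $B$ is a subset of its orthogonal complement. Because the edges form a tree, the change of variables from $z_S$ to one coordinate and the edge differences has determinant $\pm1$. Consequently,
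$$\big|\mathbb E[P(G)\sigma_{IJ}(y+G)]\big|\le Ce^{-|b|^2/2}\,\mathbb E\big[|P(\Theta^{1/2}(b+g_\perp))|\,1\{g_\perp\in B\}\big].$$

Expand $P$ in normalized Hermite polynomials of $g_0$. The coefficient of a Hermite polynomial of degree $d'$ is a polynomial in $g_\perp$ of degree at most $d-d'$, with second moment at most one. Gaussian hypercontractivity states that $\|P\|_\nu\le(\nu-1)^{(\deg P)/2}\|P\|_2$ for $\nu\ge2$ (Janson, 1997, Chapter 5). It follows that
$$\|P(\Theta^{1/2}(b+g_\perp))\|_{6L}\le C(|b|+\sqrt L)^d.$$
Here and later we use the following consequence of Hölder's inequality:
$$\mathbb E(|Y|\chi)\le\|Y\|_\nu(\mathbb E\chi)^{1-1/\nu}\le e\|Y\|_\nu(\mathbb E\chi+e^{-\nu})\qquad(0\le\chi\le1,\ \nu>1).\tag{10}$$
There are at most $32e^{5L}$ pairs $(I,J)$, and $e^{-|b|^2/2}(|b|+\sqrt L)^d\le CL^{d/2}e^{-|b|^2/4}$. We obtain
$$M(k,0,d)\le CL^{d/2}\Big\{e^{-L}+\sum_{(I,J):\,|b|^2\le24L}e^{-|b|^2/2}\,\mathbb P(g_\perp\in B)\Big\}.$$

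For each face in the last sum, consider the set
$$\mathcal K_{IJ}+\Big\{\sum_e\lambda_e\nu_e:0<\lambda_e<L^{-1/2}\Big\}.$$
Its standard Gaussian measure is at least $cL^{-(k-1)/2}e^{-|b|^2/2}\mathbb P(g_\perp\in B)$. Each of its points lies outside the convex set $\mathcal K$, and its nearest point in $\mathcal K$ belongs to $\mathcal K_{IJ}$. These sets are therefore disjoint. They are all contained in $\{x<\operatorname{rg}(y+\Theta^{1/2}g)\le x+CL^{-1/2}\}$. Summing their measures proves (9). $\square$

**Lemma A.3.** *For each $\Theta\in\mathcal C$ there is a matrix $\Lambda$ with $\sum_{j,k}|\Lambda_{jk}|\le C\log p$ such that, for all $\Theta'\in\mathcal C$,*
$$|\Phi(\Theta')-\Phi(\Theta)|\le C\|\Theta'-\Theta\|_{\max}\log p,$$
$$|\Phi(\Theta')-\Phi(\Theta)-\langle\Lambda,\Theta'-\Theta\rangle|\le C\|\Theta'-\Theta\|_{\max}^2\log^2p.$$

*Proof.* Suppose first that both matrices are nonsingular, and put $\Theta_t=\Theta+t(\Theta'-\Theta)\in\mathcal C$. The heat equation gives
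$$\frac d{dt}\Phi(\Theta_t)=\frac12\sum_{j,k}(\Theta'-\Theta)_{jk}\,\mathbb E\partial_{jk}H(G^{\Theta_t}).$$
A second differentiation gives the analogous sum of fourth derivatives. Take $\Lambda=\frac12\mathbb E\nabla^2H(G^\Theta)$ and apply Lemma A.2 with $r=2,4$, $d=0$, $u=1$ and $L=\log p$.

In general, replace each matrix $\Theta$ by $(1-\eta)\Theta+\eta I_p\in\mathcal C$, and let $\eta\downarrow0$ along a sequence on which $\Lambda$ converges. The values of $\Phi$ converge because the range of a Gaussian vector with covariance in $\mathcal C$ has no atoms. $\square$

Comparison bounds like the first one appear in Fang et al. (2023) and Chernozhukov et al. (2026b).

### A.2. Approximation conditionally on the radii

Put
$$w_i=\frac{1+s_i^4}{\sqrt n},\qquad w_*=\max_iw_i,\qquad \ell_i=\log\frac1{w_i},\qquad \epsilon^2=\sum_iw_i^4+L\max_i(w_i\ell_i)^4 .$$

**Proposition A.1.** *There is $c_0\in(0,1/e)$ such that, whenever $\delta\le1/2$ and $w_*L^{3/2}\le c_0$,*
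$$|\mathbb P(T_n\le x\mid s_1,\dots,s_n)-\Phi(\Theta(m))|\le CL^3\epsilon^2 .$$

*Proof.* The radii are fixed throughout this proof. The constants $C$ do not depend on $c_0$, which is taken small enough at the end. We have $\sum_iw_i^2\le C$, $1\le\ell_i\le L$ and $\ell_i\le Cw_i^{-1/3}$. Hence $1/n\le\epsilon^2$ and $L^3\epsilon^2\le Cc_0^2$.

**Step 1: expansion and truncation.** Define the bivariate sums
$$U_j^\circ=n^{-1/2}\sum_i\big(s_i^2(Z_{ij}^2-1),\ s_i^4(Z_{ij}^4-\mu)\big).$$
When $|U_j^\circ|\le C\sqrt L$, Taylor's formula gives
$$\sqrt n\Big(\hat\kappa_j-\frac{\mu m_2}{m_1^2}\Big)=\phi_1(U_j^\circ)+n^{-1/2}\phi_2(U_j^\circ)+O(L^{3/2}/n),\tag{11}$$
where
$$\phi_1(a,b)=\frac b{m_1^2}-\frac{2\mu m_2a}{m_1^3},\qquad \phi_2(a,b)=\frac{3\mu m_2a^2}{m_1^4}-\frac{2ab}{m_1^3}.$$
The vector $(\phi_1(U_j^\circ))_j$ has covariance matrix $\Theta(m)$.

Fix a smooth function $\vartheta$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Let $t_i=(32\ell_i)^{1/2}$ and define
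$$\chi_i(z)=\frac{\vartheta(z/t_i)}{\sqrt n}\Big(s_i^2z,\ \frac{ps_i^4}{p+2}(z^3+3z)\Big),\qquad \psi_i(z)=\Big(1-\frac1p\Big)z\chi_i(z)-\Big(1-\frac{z^2}p\Big)\chi_i'(z).$$
A direct calculation shows that $\psi_i(Z_{ij})$ is the $i$th summand of $U_j^\circ$ when $|Z_{ij}|\le t_i$. With $N_i(z)=1+\min(|z|,t_i)$, we have
$$|\chi_i^{(r)}|\le Cw_iN_i^{3-r},\qquad|\psi_i^{(r)}|\le Cw_iN_i^{4-r}\qquad(0\le r\le3).\tag{12}$$
From (6), for $\nu\ge1$,
$$\|N_i(Z_{ij})\|_\nu\le C\min(\nu,\ell_i)^{1/2},\qquad \mathbb E\big[e^{Z_{ij}^2/8}1\{|Z_{ij}|>t_i\}\big]\le\sqrt2\,w_i^4 .\tag{13}$$

Let $\zeta\sim N_p(0,I_p)$ be independent of the data, and set
$$U_j=\sum_i\psi_i(Z_{ij}),\qquad W_j=\phi_1(U_j)+\frac{\zeta_j}n,\qquad Q_j=\frac{\phi_2(U_j)}{\sqrt n},\qquad F=W+Q .$$
The small noise gives $F$ a density and makes $\Theta:=\operatorname{cov}(W)$ nonsingular. The diagonal of $\Theta$ is constant. The $i$th summand of $U_j^\circ$ has $\|\cdot\|_2$-norm at most $Cw_i$, and by (13) truncation changes it by at most $Cw_i^3$ in that norm. Hence $\|\Theta-\Theta(m)\|_{\max}\le C\epsilon^2$. Lemmas A.1 and A.3 give
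$$\Theta\in\mathcal C,\qquad|\Phi(\Theta)-\Phi(\Theta(m))|\le CL\epsilon^2 .\tag{14}$$

Let $\nabla_i$ be the spherical gradient in $\omega_i$. Then $\langle\nabla_iZ_{ij},\nabla_iZ_{ik}\rangle=r_{jk}-Z_{ij}Z_{ik}/p$, and the spherical Laplacian of $Z_{ij}$ is $-(1-1/p)Z_{ij}$. Thus, componentwise,
$$\psi_i(Z_{ij})=-\operatorname{div}\{\chi_i(Z_{ij})\nabla_iZ_{ij}\}.$$
In particular, $U_j$ is centered. For smooth $f(\omega_1,\dots,\omega_n,\zeta)$ which, with its gradient, grows at most polynomially in $\zeta$, integration by parts gives
$$\mathbb E(W_jf)=\mathbb E(D_jf),\qquad D_jf:=\sum_i\phi_1(\chi_i(Z_{ij}))\langle\nabla_iZ_{ij},\nabla_if\rangle+\frac1n\frac{\partial f}{\partial\zeta_j}.\tag{15}$$
Put $\Delta_{jk}=D_jF_k-\Theta_{jk}$.

**Step 2: moment bounds.** For a random array $Y$ with at most $2p^4$ entries, write $Y\preceq a$ if
$$\big\|\,\|Y\|_{\max}\big\|_{kL}\le C_ka\qquad\text{for every }k\ge1.$$
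Since $L\ge\log p$, it suffices to check such a bound entrywise. The relation respects sums and products. It also implies that $\|Y\|_{\max}\le Ca$ with probability at least $1-e^{-L}$.

Let $y_i$ be independent, with $\|y_i\|_\nu\le C\min(\nu,\ell_i)^d$ for all $\nu\ge1$ and a fixed $d\ge1$. Then $\mathbb E|y_i|^r\le C^rr!\,\ell_i^{(d-1)(r-2)}$ for integers $r\ge2$. For real numbers $b_i$, Bernstein's inequality therefore gives
$$\sum_ib_i(y_i-\mathbb Ey_i)\preceq\Big(L\sum_ib_i^2\Big)^{1/2}+L\max_i|b_i|\ell_i^{d-1}.\tag{16}$$
Taking $b_i=w_i$ and $d=2$ yields
$$U\preceq\sqrt L,\qquad W\preceq\sqrt L,\qquad Q\preceq\epsilon L .\tag{17}$$

Call a matrix $Y$ *regular* if
$$Y_{jk}=\sum_i\{f_{ijk}(Z_{ij},Z_{ik})-\mathbb Ef_{ijk}(Z_{ij},Z_{ik})\}$$
for smooth functions $f_{ijk}(z,z')$ whose derivatives of order $r\in\{0,1,2\}$ are bounded by $Cw_i^2\{N_i(z)+N_i(z')\}^{6-r}$ on $[-\sqrt p,\sqrt p]^2$. By (13), and by (16) with $b_i=w_i^2$ and $d=3$, a regular matrix satisfies
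$$Y\preceq\epsilon\sqrt L,\qquad \mathbb EY_{jk}^2\le C\epsilon^2 .\tag{18}$$

Now
$$D_jU_k=\sum_i\phi_1(\chi_i(Z_{ij}))\,\psi_i'(Z_{ik})\,(r_{jk}-Z_{ij}Z_{ik}/p).$$
The derivatives of order $r$ of the last factor are $O(p^{-r/2})$, and $N_i\le1+\sqrt p$ on $[-\sqrt p,\sqrt p]$. By (12), both components of $D_jU_k-\mathbb ED_jU_k$ form regular matrices, and $|\mathbb ED_jU_k|\le C$. Since $\mathbb ED_jW_k=\Theta_{jk}$ by (15), the matrix $(D_jW_k-\Theta_{jk})$ is regular as well. Finally,
$$D_jQ_k=n^{-1/2}\nabla\phi_2(U_k)\cdot\mathbb ED_jU_k+n^{-1/2}\nabla\phi_2(U_k)\cdot(D_jU_k-\mathbb ED_jU_k).$$
The first term is regular, because $\nabla\phi_2$ is linear and $n^{-1/2}\le w_i$. The second is $\preceq\epsilon^2L$. We conclude that
$$DQ\text{ and }\Delta\text{ each equal a regular matrix plus a matrix that is }\preceq\epsilon^2L.\tag{19}$$
In particular, $\Delta\preceq\epsilon\sqrt L$.

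**Step 3: coordinates near the maximum.** Let $G=G^\Theta$ be independent of everything else. For $\theta\in[0,1]$ put $u=1-\theta^2$ and $F^\theta=\theta F+\sqrt uG$. We claim that, for some $\lambda=C\sqrt L$,
$$\sum_j\mathbb E\exp\{\lambda(F_j^\theta-\max_kF_k^\theta)\}\le3,\tag{20}$$
$$\mathbb P\{t\le\operatorname{rg}(F^\theta)\le t+\eta\}\le C\eta\sqrt L+e^{-L}\qquad(t\in\mathbb R,\ \eta>0).\tag{21}$$

By (15) and Gaussian integration by parts,
$$\mathbb E[(\theta W_j+\sqrt uG_j)f(F^\theta)]=\sum_k\mathbb E[(\Theta_{jk}+\theta^2\Delta_{jk})\,\partial_kf(F^\theta)].$$
Since $F^\theta$ has a density, mollification extends this identity to bounded Lipschitz $f$.

Suppose that $0\le f\le1$, that $f$ is invariant under translation along $\mathbf 1$, and that $f$ is nonincreasing in every coordinate except the $j$th. Then $\partial_jf=\sum_{k\ne j}|\partial_kf|$ almost everywhere. Moreover, $\Theta_{jj}-\Theta_{jk}=\frac12\operatorname{var}(G_j-G_k)\ge c_1$ for $k\ne j$. The right side of the identity is therefore at least
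$$\mathbb E[(c_1-2\|\Delta\|_{\max})\,\partial_jf(F^\theta)].$$
Apply (10) with $\nu=2L$ to the left side and to the term containing $\Delta$. Since $\epsilon\sqrt L$ is small, we obtain, with $\lambda=C\sqrt L$,
$$\mathbb E\partial_jf(F^\theta)\le\frac\lambda2\{\mathbb Ef(F^\theta)+e^{-2L}\}+e^{-2L}\sup\partial_jf .\tag{22}$$

Take $f_j(y)=\exp\{\lambda(y_j-\max_ky_k)\}$. Almost everywhere, $\sum_j\partial_jf_j=\lambda(\sum_jf_j-1)$. Summing (22) over $j$ gives $\sum_j\mathbb Ef_j(F^\theta)\le2+3pe^{-2L}\le3$, which is (20).

Next take $\tilde f_j(y)=f_j(y)\min\{1,(y_j-\min_ky_k-t)_+/\eta\}$. Almost everywhere,
$$\sum_j\partial_j\tilde f_j(y)\ge\eta^{-1}1\{t<\operatorname{rg}(y)<t+\eta\},\qquad \partial_j\tilde f_j\le\lambda+\eta^{-1}.$$
Summing (22) and using (20) proves (21). The same argument proves (20) for $-F^\theta$.

**Step 4: removing the truncation.** Let $I_j=\{i:|Z_{ij}|>t_i\}$ and $S_j=\sum_{i\in I_j}Z_{ij}^2$. By (13), $\mathbb Ee^{S_j/8}\le\prod_i(1+\sqrt2w_i^4)\le C$. Together with (17), this shows that
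$$\mathcal E=\Big\{\max_jS_j\le8L,\quad\max_j|U_j|\le C\sqrt L,\quad\|\zeta\|_{\max}\le C\sqrt L\Big\}$$
has probability at least $1-C/n$. On $\mathcal E$,
$$|U_j^\circ-U_j|\le Cw_*\sum_{i\in I_j}Z_{ij}^4\le Cw_*LS_j\le C\sqrt L .$$
Define $F^\circ$ in the same way as $F$, with $U^\circ$ in place of $U$. By (11), $|T_n-\operatorname{rg}(F^\circ)|\le CL^{3/2}/n$ on $\mathcal E$.

For $I\subset\{1,\dots,n\}$, let $F^{(I)}$ be obtained from $F$ by replacing $\omega_i$, $i\in I$, with independent copies. It has the law of $F$ and is independent of $(\omega_i)_{i\in I}$. We have $|\psi_i|\le Cw_it_i^4$ everywhere, and $t_i<|Z_{ij}|$ for $i\in I_j$. On $\mathcal E$, replacing the rows in $I_j$ thus moves *every* $U_k$ by at most $Cw_*LS_j$. The function $\phi_1+n^{-1/2}\phi_2$ is $C$-Lipschitz on a ball of radius $C\sqrt L$. Hence, on $\mathcal E$,
$$|F_j^\circ-F_j|+\|F^{(I_j)}-F\|_{\max}\le Cw_*LS_j\qquad\text{for all }j.$$

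Suppose that $\mathcal E$ occurs and $\max_kF_k^\circ\ne\max_kF_k$. Let $j$ attain the larger of these two maxima. Then $F_j^\circ\ne F_j$, so $I_j\ne\emptyset$. Also $\max_kF_k-F_j\le|F_j^\circ-F_j|$. For small $c_0$ it follows that
$$\lambda\big(\max_kF_k^{(I_j)}-F_j^{(I_j)}\big)\le Cw_*L^{3/2}S_j\le S_j/8 .$$
We sum over the possible values of $j$ and $I_j$, and use independence, (13) and (20):
$$\begin{aligned}
\mathbb P\big(\mathcal E,\ \max_kF_k^\circ\ne\max_kF_k\big)
&\le\sum_{I\ne\emptyset}\sum_j\mathbb E\Big[e^{\lambda(F_j^{(I)}-\max_kF_k^{(I)})}\prod_{i\in I}e^{Z_{ij}^2/8}1\{|Z_{ij}|>t_i\}\Big]\\
&\le3\Big\{\prod_i(1+\sqrt2w_i^4)-1\Big\}\le C\epsilon^2 .
\end{aligned}$$
The minima are treated in the same way. Therefore
$$\mathbb P\{|T_n-\operatorname{rg}(F)|>CL^{3/2}/n\}\le C\epsilon^2 .\tag{23}$$

**Step 5: interpolation to second order.** Restrict $\theta$ to $[0,\theta_0]$, where $1-\theta_0^2=n^{-2}$, and keep $u=1-\theta^2$. The function $H_u(y)=\mathbb EH(y+\sqrt uG)$ is smooth, with bounded derivatives. For a random array $Y$ with $r$ indices, define
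$$[Y]_\theta=\sum_{\beta\in\{1,\dots,p\}^r}\mathbb E\{Y_\beta\,(\partial_\beta H_u)(\theta F)\}.$$
All arrays below are smooth functions of $(\omega_i)_i$. Note that $[1]_\theta=\mathbb P\{\operatorname{rg}(F^\theta)\le x\}$. We use three properties of this bracket.

First, $[Y]_0=0$ if $Y$ is centered. The same holds if $r$ is odd, because $H_1$ is even.

Second, $\partial_uH_u=\frac12\langle\Theta,\nabla^2H_u\rangle$. Differentiating the bracket, writing $F=W+Q$ and applying (15) gives
$$\frac d{d\theta}[Y]_\theta=[DY]_\theta+[Y\otimes Q]_\theta+\theta[Y\otimes\Delta]_\theta,\tag{24}$$
where $DY$ has entries $D_lY_\beta$.

Third, for $1\le r\le4$,
$$Y\preceq a\quad\Longrightarrow\quad|[Y]_\theta|\le CaL^{r/2}u^{-(r-1)/2}.\tag{25}$$
Indeed, Lemma A.2 at $y=\theta F$ bounds $|[Y]_\theta|$ by $C(L/u)^{r/2}\mathbb E(\|Y\|_{\max}\Pi)$. By (21) and $e^{-L}\le\sqrt u$, we have $\mathbb E\Pi\le C\sqrt u$. Now apply (10) with $\chi=\Pi/2$ and $\nu=L$.

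The main estimate is that every regular matrix $Y$ satisfies
$$|[Y]_\theta|\le C\epsilon^2L^3u^{-1/2}.\tag{26}$$
To prove it we bound the right side of (24). By (17)–(19) and (25), its last two terms are at most $C\epsilon^2L^3u^{-3/2}$ in absolute value. Split the first term by writing $DY=\Omega+(DY-\Omega)$, where
$$\Omega_{jkl}=\mathbb ED_lY_{jk}=\mathbb E(W_lY_{jk}).$$

*The mean part.* Fix $j,k$ and let $v=(\Omega_{jkl})_l$. Since $\Theta=\operatorname{cov}(W)$, Bessel's inequality and (18) give $v^\top\Theta^{-1}v\le\mathbb EY_{jk}^2\le C\epsilon^2$. Moreover,
$$\sum_lv_l\,\partial_l\partial_\beta H_u(y)=u^{-1/2}\,\mathbb E\big[(v^\top\Theta^{-1}G)\,\partial_\beta H(y+\sqrt uG)\big].$$
The derivative indexed by $l$ is thus replaced by a polynomial in $C\epsilon u^{-1/2}\mathcal Q_1$. In $[\Omega\otimes Q]_\theta$ and $[\Omega\otimes\Delta]_\theta$ this leaves three and four derivatives, respectively. Since $D\Omega=0$, identity (24) and the proof of (25), now with $d=1$, yield
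$$\Big|\frac d{d\theta}[\Omega]_\theta\Big|\le C\epsilon\sqrt{L/u}\,\big\{\epsilon L\cdot L^{3/2}u^{-1}+\epsilon\sqrt L\cdot L^2u^{-3/2}\big\}\le C\epsilon^2L^3u^{-2}.$$
We have $[\Omega]_0=0$ by parity, and $\int_0^\theta(1-t^2)^{-a}dt\le C_au^{1-a}$ for $a>1$. Hence $|[\Omega]_\theta|\le C\epsilon^2L^3u^{-1}$.

*The centered part.* Fix $j,k,l$ and write $D_lY_{jk}=\sum_ig_i(\omega_i)$. Regularity and (12) give
$$|\nabla_ig_i|\le Cw_i^3\{N_i(Z_{ij})+N_i(Z_{ik})+N_i(Z_{il})\}^7 .$$
The sphere of radius $\sqrt p$ has Ricci curvature $(p-2)/p\ge1/2$. Its heat semigroup $P_t$ therefore satisfies $|\nabla P_tg|\le e^{-t/2}P_t|\nabla g|$ (Bakry et al., 2014, Section 3.2). The vector field $V_i=\int_0^\infty\nabla P_tg_i\,dt$ thus obeys, for smooth $f$ and $\nu\ge1$,
$$\mathbb E[(g_i-\mathbb Eg_i)f]=\mathbb E\langle V_i,\nabla_if\rangle,\qquad\|V_i\|_\nu\le2\|\nabla_ig_i\|_\nu\le Cw_i^3\min(\nu,\ell_i)^{7/2}.$$
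It follows that $[DY-\Omega]_\theta=\theta[\Xi]_\theta$, where $\Xi_{jkll'}=\sum_i\langle V_i,\nabla_iF_{l'}\rangle$. We have
$$|\nabla_iF_{l'}|\le C(1+|U_{l'}|/\sqrt n)\,w_iN_i(Z_{il'})^3,\qquad 1+|U_{l'}|/\sqrt n\preceq1 .$$
Apply (16) with $y_i=w_i^{-3}|V_i|N_i(Z_{il'})^3$, $b_i=w_i^4$ and $d=5$, and add the mean $\sum_ib_i\mathbb Ey_i\le C\epsilon^2$. This gives $\Xi\preceq\epsilon^2\sqrt L$. By (25), $|[DY-\Omega]_\theta|\le C\epsilon^2L^3u^{-3/2}$.

We have shown that $|\frac d{d\theta}[Y]_\theta|\le C\epsilon^2L^3u^{-3/2}$. Since $Y$ is centered, $[Y]_0=0$, and integration proves (26). By (19) and (25), the bound (26) also holds for $Y=DQ$ and $Y=\Delta$.

Next apply (24) to $Q$. By (17), (25) and (26),
$$\Big|\frac d{d\theta}[Q]_\theta\Big|\le|[DQ]_\theta|+|[Q\otimes Q]_\theta|+|[Q\otimes\Delta]_\theta|\le C\epsilon^2L^3u^{-3/2}.$$
Parity gives $[Q]_0=0$, so $Q$ also satisfies (26). Finally, (24) with $Y=1$ reads $\frac d{d\theta}[1]_\theta=[Q]_\theta+\theta[\Delta]_\theta$. As $(1-\theta^2)^{-1/2}$ is integrable on $[0,1]$,
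$$|\mathbb P\{\operatorname{rg}(F^{\theta_0})\le x\}-\Phi(\Theta)|\le C\epsilon^2L^3 .\tag{27}$$

By (17), $\|F^{\theta_0}-F\|_{\max}\le C\sqrt L/n$ with probability at least $1-C/n$. Together with (23) and (21), this gives
$$|\mathbb P(T_n\le x)-\mathbb P\{\operatorname{rg}(F^{\theta_0})\le x\}|\le C(\epsilon^2+L^2/n).$$
Combining this bound with (27) and (14) proves the proposition. $\square$

### A.3. Averaging over the radii

Let $a=\min(q/8,2)$. On $\{\delta\le1/2\}$ the entries of $\Theta(m)$ have bounded first and second derivatives in $m$. Lemma A.3 then provides a nonrandom $b\in\mathbb R^4$, with $|b|\le CL$, such that
$$|\Phi(\Theta(m))-\Phi(\Theta(\bar m))-b\cdot(m-\bar m)|\le C\min(L\delta,L^2\delta^2)\le C(L\delta)^a .$$
On $\{\delta>1/2\}$ we use instead the trivial bound
$$|\mathbb P(T_n\le x\mid s_1,\dots,s_n)-\Phi(\Theta(\bar m))-b\cdot(m-\bar m)|\le1+CL\delta\le C(L\delta)^a.$$
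The linear term has mean zero. For independent centered $y_i$ and $1\le a\le2$, the inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum_iy_i|^a\le2\sum_i\mathbb E|y_i|^a$. It gives $\mathbb E\delta^a\le Cn^{1-a}$. Hence, for any event $\mathcal R\subset\{w_*L^{3/2}\le c_0\}$ determined by the radii, Proposition A.1 yields
$$\rho_{n,p}\le C\big\{L^an^{1-a}+\mathbb P(\mathcal R^c)+\mathbb E(L^3\epsilon^21_{\mathcal R})\big\}.\tag{28}$$

Take $\mathcal R=\{w_*L^{3/2}\le c_0\}$. Put $y_i=L^{3/2}w_i$ and $\tau=n(L^3/n)^{q/8}$. By (B.2), $\sum_i\mathbb Ey_i^{q/4}\le C\tau$, so $\mathbb P(\mathcal R^c)\le C\tau$. Also $L^an^{1-a}\le L^3/n+\tau$. Only the last term of (28) remains.

Suppose that $q<16$. On $\mathcal R$ we have $y_i\le1$ and $\ell_i=\log(1/y_i)+\frac32\log L$. Thus
$$L^3\epsilon^2\le\sum_iy_i^4(1+L^{-2}\ell_i^4)\le C\sum_iy_i^4\log^4(e/y_i)\le C\sum_iy_i^{q/4},$$
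and the expectation is at most $C\tau$.

Suppose that $q\ge16$. Then $\sum_i\mathbb Ew_i^4\le C/n$ and $\mathbb Ew_*^4\le(n\mathbb Ew_1^{q/4})^{16/q}\le Cn^{16/q-2}$. Since $1\le\ell_i\le\log n$ on $\mathcal R$,
$$\mathbb E(L^3\epsilon^21_{\mathcal R})\le C\big\{L^3/n+L^4n^{16/q-2}\log^4n\big\}.$$
For $q=16$ this proves (3). For $q>16$ put $A=n^{1-16/q}$. If $L\log^4n\le A$, the second term in braces is at most $L^3/n$. Otherwise its ratio to $\tau$ is
$$A^{q/8-1}L^{4-3q/8}\log^4n\le A^{3-q/4}(\log n)^{3q/2-12}\le C .$$
This proves (3) in every case. $\square$

## Appendix B: Proof of Corollary 2.1

If $p\le n^2$, then $L\le3\log n$, and both bounds follow from (3).

Let $p>n^2$. We may assume that $25L^3/n\le c_0^2$, since otherwise both bounds are trivial. Take $\mathcal R=\{\max_is_i^2\le2\}$. By (B.3) and Chebyshev's inequality, $\mathbb P(\mathcal R^c)\le Kn/p\le K/n$. On $\mathcal R$ we have $w_*\le5/\sqrt n$. Hence $w_*L^{3/2}\le c_0$ and
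$$\epsilon^2\le C\Big(\frac1n+\frac{L\log^4n}{n^2}\Big)\le\frac Cn .$$
Inequality (28) with $a=2$ gives $\rho_{n,p}\le CL^3/n\le Cn^{-1}\log^3p$. $\square$

## Appendix C: Proof of Theorem 2.2

*(i)* For a constant $M$ chosen below, put
$$t^4=\max\{1,\ M\sqrt n/\log^{3/2}p\},\qquad \pi=\min(t^{-q},1/n).$$
Mark each observation independently with probability $\pi$. Let $X_i=\eta_ig_i$, where the $g_i$ are independent $N_p(0,I_p)$ vectors, independent of the marks. Set $\eta_i=\eta_0t$ for marked observations and $\eta_i=\eta_0$ for the others, where $\eta_0=(1-\pi+\pi t^2)^{-1/2}\le1$.

This law is elliptical, with $\Sigma=I_p$ and $\xi_i=\eta_i|g_i|$. Since $\mathbb E\eta_1^q\le2$, Condition (B.2) holds with $K=3$ for large $n$. Also $r_k=\mathbb E\eta_1^{2k}\le2$ for $k\le4$, so $\tilde\Sigma^*_{jj}$ is bounded by an absolute constant. A union bound lets us choose $M=M(q)$ such that
$$\mathbb P\{\operatorname{rg}(G^{\tilde\Sigma^*})>M\sqrt{\log p}\}\le p^{-q}\le n^{-q/2}.$$

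Exactly one observation is marked with probability at least $n\pi/e$. Condition on this event and label that observation as the first. Let $J$ be an index depending only on $g_1$, and put $y=t^2g_{1J}^2$. The other entries of column $J$ are independent standard normal variables, so
$$\hat\kappa_J=\frac{3+y^2/n+O_{\mathbb P}(n^{-1/2})}{\{1+y/n+O_{\mathbb P}(n^{-1/2})\}^2}.$$
Because $\log p\le\sqrt n$, we have $y=O_{\mathbb P}(t^2\log p)=O_{\mathbb P}(\sqrt n)$. Therefore
$$\sqrt n(\hat\kappa_J-3)=\{1+o_{\mathbb P}(1)\}\,y^2/\sqrt n+O_{\mathbb P}(1).$$
If $J$ minimizes $|g_{1j}|$, the right side is $O_{\mathbb P}(1)$. If $J$ maximizes $|g_{1j}|$, then $g_{1J}^2=\{2+o_{\mathbb P}(1)\}\log p$. Comparing the two columns gives
$$T_n\ge\{4+o_{\mathbb P}(1)\}\frac{t^4\log^2p}{\sqrt n}\ge\{4+o_{\mathbb P}(1)\}M\sqrt{\log p}.\tag{29}$$
Thus $\rho_{n,p}\ge n\pi/3-n^{-q/2}$ for large $n$. Since $\log p\ge L/3$, we have $n\pi\ge c\min\{1,n(L^3/n)^{q/8}\}$, and $n^{-q/2}$ is negligible in comparison.

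*(ii)* Take $q=16$ and $p=\lceil\sqrt n\rceil$ in this construction. Then $t^8\asymp n/\log^3n$, and $\pi=t^{-16}$ for large $n$. Both $\mathbb E(\eta_1^2-1)^2$ and $\mathbb E(\eta_1^2-1)^4$ are $O(t^{-8})=o(1/p)$. Hence
$$\operatorname{var}(\xi^2)/p=p\operatorname{var}(\eta_1^2)+2\mathbb E\eta_1^4\to2,\qquad \mathbb E(\xi^2/p-1)^4=O(p^{-2})+o(p^{-1}).$$
Together with (B.2), this verifies (A.1)–(A.3). Part (i) gives the lower bound.

*(iii)* The argument for the first inequality in (29), with $t=1$ and no conditioning, gives $T_n\ge\{1+o_{\mathbb P}(1)\}\sqrt{208\log p}$. Here $\tilde\Sigma^*=24I_p$, so $\operatorname{rg}(G^{\tilde\Sigma^*})=\{1+o_{\mathbb P}(1)\}\sqrt{192\log p}$. The threshold $\sqrt{200\log p}$ separates the two laws. $\square$

## Appendix D: Proofs of Theorem 3.1 and Proposition 3.1

If the median of $Y_1,\dots,Y_p$ differs from a number $y$ by more than $t$, then so do at least half of the $Y_j$. Markov's inequality gives
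$$\mathbb P(|\operatorname{med}_jY_j-y|>t)\le2\max_j\mathbb P(|Y_j-y|>t).\tag{30}$$

**Proof of Theorem 3.1.** We use the normalization and notation of Appendix A. For $k\le4$, the von Bahr–Esseen inequality gives $\|\hat\mu_{2k,j}-(2k-1)!!\,r_k\|_a\le Cn^{1/a-1}$. By (30),
$$\hat r_k-r_k=O_{\mathbb P}(n^{-1/2}+n^{8/q-1}).$$

The event $\{\delta\le1/2\}$ has probability tending to one. On it, $m_1\ge1/2$, $\sum_is_i^4\le Cn$ and $\max_is_i^2\le Cn^{1/4}$. The products $Z_{ij}Z_{ik}$ are uniformly sub-exponential by (6). Bernstein's inequality, applied given the radii, yields
$$\max_{j,k}\Big|\frac1n\sum_iX_{ij}X_{ik}-m_1r_{jk}\Big|=O_{\mathbb P}\big(\sqrt{L/n}+Ln^{-3/4}\big)=O_{\mathbb P}\big(\sqrt{L/n}\big).$$
The same rate follows for $\|\hat R-R\|_{\max}$.

We have $r_k=\bar m_k+O(1/p)$, and the coefficient of $R^{\odot2}$ in (7) is nonnegative. Hence
$$\|\hat\Theta-\Theta(\bar m)\|_{\max}=O_{\mathbb P}\big(\sqrt{L/n}+n^{8/q-1}+p^{-1}\big).$$
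Lemmas A.1 and A.3 now give (5).

Under either growth condition, $\rho_{n,p}\to0$ and the right side of (5) is $o_{\mathbb P}(1)$. Choose $\gamma_n\downarrow0$ such that the left side of (5) is less than $\gamma_n$ with probability tending to one. On that event, $\hat c_{1-\alpha}$ lies between the quantiles of $\operatorname{rg}(G^{\tilde\Sigma^*})$ of orders $1-\alpha-\gamma_n$ and $1-\alpha+\gamma_n$. This range has a continuous distribution function, so
$$|\mathbb P(T_n>\hat c_{1-\alpha})-\alpha|\le\gamma_n+\rho_{n,p}+o(1)\to0.\qquad\square$$

**Proof of Proposition 3.1.** Normalize so that $\mathbb EX_{1j}^2=1$. The Markov and Chebyshev inequalities, with (30), give $\hat r_k=O_{\mathbb P}(1)$ for $k=2,3,4$. The diagonal of $\hat\Theta$ is then $O_{\mathbb P}(1)$, and a Gaussian union bound gives $\hat c_{1-\alpha}=O_{\mathbb P}(\sqrt{\log p})$.

Let $(j,l)$ be a nonrandom pair that maximizes $|\kappa_j-\kappa_l|$. Chebyshev's inequality for these two coordinates gives $T_n\ge\sqrt n|\kappa_j-\kappa_l|-O_{\mathbb P}(1)$. By the signal condition, $T_n$ exceeds $\hat c_{1-\alpha}$ with probability tending to one. $\square$
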